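\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathbb T}
\newcommand{\cB}{\mathcal B}
\newcommand{\w}{\mathbf w}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\ML}{MLdeg}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[The ML degree of the THMC model]{Growth of the maximum likelihood degree of the toric homogeneous Markov chain model}
\author{Claude}
\date{Autonomous unpublished manuscript}

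\begin{abstract}
We determine how the maximum likelihood (ML) degree of the toric homogeneous Markov chain model grows with the time $T$. If the allowed transitions form a primitive directed graph with $S\ge2$ states and edge set $E$, the ML degree has order exactly $T^{r-1}$, where $r$ is the number of algebraically independent eigenvalues of a generic matrix supported on $E$. The degree of the toric variety has order $T^{|E|-S}$. When all transitions are allowed, the ML degree is asymptotic to a positive rational multiple of $T^{S-1}$. When only self-loops are forbidden and $S\geq3$, it is asymptotic to such a multiple of $T^{S-2}$. These results hold with and without initial parameters. For two states with all transitions allowed we give exact formulas.
\end{abstract}

\keywords{Maximum likelihood degree, time homogeneous Markov chains, toric varieties}

\maketitle

\section{Introduction}

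Let $\w=s_1\cdots s_T$ be a word on the states $[S]=\{1,\dots,S\}$, where $S\ge2$. The toric homogeneous Markov chain (THMC) model assigns to it the probability
\begin{equation}\label{thmc}
p(\w)=c\,\gamma_{s_1}\beta_{s_1s_2}\cdots\beta_{s_{T-1}s_T},
\end{equation}
where the $\gamma_i$ and $\beta_{ij}$ are free parameters and $c$ makes the total mass one. Haws, Mart\'in del Campo and Yoshida \cite{HMY} distinguish four versions:
\begin{enumerate}[\bf (a)]
\item the full model \eqref{thmc};
\item no initial parameters, that is, $\gamma_1=\dots=\gamma_S$;
\item no self-loops, that is, $\beta_{ii}=0$ for all $i$;
\item neither initial parameters nor self-loops.
\end{enumerate}
More generally, we allow only the transitions in the edge set $E$ of a directed graph $G$ on $[S]$. We always assume that $G$ is \emph{primitive}: it is strongly connected, and its cycle lengths have greatest common divisor one. This covers Models (a) and (b) for $S\ge2$, and Models (c) and (d) for $S\ge3$.

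Much of the work on these models concerns invariants that stay bounded as $T$ grows. In 2010, Hara and Takemura \cite{TH,HT} found Markov bases of bounded degree for two states. For Model (d) with $S=3$, the model polytope has boundedly many vertices \cite{HMY}; see also Kuo \cite{Kuo}. It has $24$ facets for all $T\geq5$ \cite{HMTY}, and Nor\'en \cite{Noren} showed that the Markov degree is two.

We ask the same question about \emph{fitting} the model. An ordinary homogeneous Markov chain is fitted by transition frequencies, but the estimate in the THMC model is an algebraic function of the data. Its degree is the \emph{ML degree} \cite{CHKS} of the toric variety $X_T$ of the model. Does it stay bounded, and if not, which feature of $G$ governs its growth?

The general theory gives $\ML X_T\le\deg X_T$, with equality after a generic rescaling of the coordinates \cite{ABB}, and it shows that the ML degree is monotone on faces \cite{AOW}. Gasbarra et al.\ \cite{GKK} recently observed in examples that time homogeneity complicates the algebraic likelihood problem. We know of no earlier result on the growth in $T$. It turns out to depend on the following number.

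\begin{defn}
The \emph{spectral rank} $r=r(G)$ is the dimension of the Zariski closure of the set of characteristic polynomials of the complex matrices $B=(\beta_{ij})$ supported on $E$.
\end{defn}

We write $a_T\asymp b_T$ if $a_T/b_T$ lies between two positive constants, depending on $G$, for all large $T$. After fixing notation in Section \ref{sec:notation} and studying the eigenvalues of $B$ in Section \ref{sec:spectrum}, we prove the following in Section \ref{sec:order}.

\begin{thm}\label{thm:order}
Let $G$ be primitive with $S\ge2$. With or without initial parameters,
\[
\ML X_T\asymp T^{\,r-1}\qquad\text{and}\qquad \deg X_T\asymp T^{\,|E|-S}.
\]
Moreover $r\ge2$, so the ML degree is unbounded.
\end{thm}

In Section \ref{sec:leading} we sharpen this for a class of graphs that includes those of the four models.

\begin{thm}\label{thm:leading}
Let $G$ be primitive with $S\geq 2$. Suppose that $r=S$, or that $G$ has no self-loops and $r=S-1$. For each of the models with and without initial parameters there is a positive integer $d$ such that
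\[
\ML X_T=\Big(\frac{d}{S!}+o(1)\Big)T^{\,r-1}.
\]
\end{thm}

For the four models we obtain the following, where $\kappa$ is a positive rational number depending on the model and on $S$.
\[
\begin{array}{l|c|c}
 & \text{order of }\deg X_T & \ML X_T\\ \hline
\text{Models (a), (b), } S\ge2 & T^{S^2-S} & \sim\kappa\,T^{S-1}\\
\text{Models (c), (d), } S\ge3 & T^{S^2-2S} & \sim\kappa\,T^{S-2}
\end{array}
\]
Thus the exponent of the ML degree is linear in $S$, while that of the general bound is quadratic. Self-loops cost exactly one power of $T$, and initial parameters cost none. The three-state Model (d) has degree of order $T^3$ and asymptotically linear ML degree. In Section \ref{sec:two} we solve the two-state case exactly, and Section \ref{sec:open} lists open problems.

\section{Notation}\label{sec:notation}

\subsection{The design matrix}
Put $n=T-1$. A \emph{word} is a walk in $G$ with $n$ edges. We set $\gamma_1=1$, and in the model without initial parameters we set all $\gamma_i=1$. The remaining parameters $\theta$ range over a torus $\TT=(\C^*)^D$, where $D$ is $|E|+S-1$ or $|E|$. The group $\C^*$ acts on $\TT$ by scaling $B$.

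Write the monomial in \eqref{thmc} as $\theta^{a_\w}$. The vectors $a_\w\in\Z^D$ are the columns of the \emph{design matrix} $A$, and $X_T$ is the projective variety parametrized by the $\theta^{a_\w}$. The next lemma extends a lattice computation of \cite[Section 3]{HMY}.

\begin{lem}\label{lem:lattice}
For large $n$, the differences $a_\w-a_{\w'}$ of words that visit every state generate the lattice $\{a\in\Z^D:\sum_{e\in E}a_e=0\}$. In Models (a) and (b), the differences of arbitrary words generate it for all $n\ge2$.
\end{lem}

\begin{proof}
Let $\epsilon_e$ and $\epsilon_i$ be the exponent vectors of $\beta_e$ and $\gamma_i$, with $\epsilon_i=0$ if $\gamma_i$ has been set to $1$. Given edges $e=ij$ and $e'$, choose a walk with $n+1$ edges that starts with $e$, ends with $e'$, and visits all states in between. Deleting its last or its first edge gives two words whose columns differ by $\epsilon_e-\epsilon_{e'}+\epsilon_i-\epsilon_j$. The case $e'=e$ yields all $\epsilon_i$, because $G$ is connected. We then obtain all $\epsilon_e-\epsilon_{e'}$. The second claim has the same proof, without the visits.
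\end{proof}

From now on $n\ge S$ is large enough that the differences of columns generate this lattice. Then $A$ has rank $D$, and the dense torus of $X_T$ is $\TT/\C^*$.

\begin{proposition}\label{prop:degree}
We have $\deg X_T\asymp n^{|E|-S}$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:lattice}, the degree is a fixed multiple of the volume of the convex hull $P$ of the columns. Let $P_\infty$ be the convex hull of the vectors $|Z|^{-1}\sum_{e\in Z}\epsilon_e$, where $Z$ is a simple directed cycle. These vectors span the cycle space of $G$, so $\dim P_\infty=|E|-S$. Every walk decomposes into cycles and a path with fewer than $S$ edges. Hence $P$ lies within bounded distance of $nP_\infty$, which gives the upper bound.

Write $n=n_0+kS!$ with $n_0$ in a fixed finite set of large integers. Let $P_0$ be the convex hull of the columns of the walks with $n_0$ edges that visit every state. It has dimension $D-1$. We can insert $kS!/|Z|$ copies of any $Z$ into any such walk, so $P\supseteq P_0+kS!\,P_\infty$. This gives the lower bound.
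\end{proof}

\subsection{The likelihood equations}
Let $\partial=(\theta_a\,\partial/\partial\theta_a)_{a=1}^D$, and put
\[
f_n=\sum_\w\theta^{a_\w}=\gamma^\top B^n\one,\qquad \Phi_n=\partial f_n:\TT\to\C^D .
\]
The ML degree is the number of critical points of $\theta^{Au}/f_n^{\,\sum u_\w}$ on $(\TT/\C^*)\setminus\{f_n=0\}$, for a generic data vector $u$. The vector $U=Au$ is then generic in $\C^D$.

By Euler's identity, the edge coordinates of $\Phi_n$ add up to $nf_n$. So the critical points are the $\C^*$-orbits on which $\Phi_n\in\C^*U$. Each such orbit contains exactly $n$ points with $\Phi_n=U$. Writing $\deg\Phi_n$ for the size of a generic fiber, we get
\begin{equation}\label{eq:degphi}
\deg\Phi_n=n\cdot\ML X_T .
\end{equation}
By the implicit function theorem, no fiber of $\Phi_n$ contains more than $\deg\Phi_n$ points with invertible Jacobian. We call such points \emph{nondegenerate}.

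\subsection{Eigenvalues}
Write $\det(\lambda I-B)=\lambda^{S-m}P_B(\lambda)$, where $P_B(0)$ is not identically zero. Let $\Lambda\subseteq\C^m$ be the closure of the set of all ordered tuples of roots of the polynomials $P_B$. It is a cone of pure dimension $r$.

\begin{ex}\label{ex:rank}
If every state has a self-loop, diagonal matrices show that $r=S$. In Models (c) and (d) the trace vanishes, and companion matrices show that $r=S-1$. If $G$ consists of cycles that meet only in one common state, then $r$ is the number of distinct cycle lengths.
\end{ex}

Fix $S-1$ edges of $G$ that form a spanning tree when directions are ignored. Let $\cB\cong(\C^*)^g$, with $g=|E|-S+1$, be the set of matrices in $(\C^*)^E$ whose entries on the tree equal $1$. Every $B\in(\C^*)^E$ is uniquely of the form
\begin{equation}\label{eq:gauge}
B=\Delta^{-1}B'\Delta,\qquad B'\in\cB,\quad \Delta=\diag(t_1,\dots,t_S),\quad t_1=1,
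\end{equation}
and this is an invertible monomial change of coordinates. We write $x\in\C^g$ for logarithmic coordinates on $\cB$.

\section{Spectral Structure}\label{sec:spectrum}

The first lemma lets us transfer properties of the Perron root to all the other nonzero eigenvalues.

\begin{lem}\label{lem:irred}
The polynomial $P_B(\lambda)$ is irreducible in $\C[\lambda,\beta_e:e\in E]$.
\end{lem}

\begin{proof}
It is the homogenization of $\det(I-B)$, whose monomials correspond to the unions of disjoint cycles of $G$. Suppose that $\det(I-B)=F_1F_2$ with nonconstant factors, both with constant term $1$. The determinant has degree one in the variables of each row. So each row occurs in exactly one factor, and this splits $[S]$ into two nonempty parts.

As the factors have disjoint variables, every monomial of either factor is a monomial of the determinant. By strong connectivity, some simple cycle meets both parts. Its monomial is a product of nonconstant monomials of $F_1$ and $F_2$. Then the cycle properly contains a cycle, which is impossible.
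\end{proof}

Let $\lambda_1,\dots,\lambda_m$ be local branches of the roots of $P_B$. Let $\Pi_k$ be the corresponding spectral projectors, and put $\ell_k=\log\lambda_k$.

\begin{lem}\label{lem:generic}
The following hold on a dense Zariski open set $\cB^\circ\subseteq\cB$.
\begin{enumerate}
\item The $\lambda_k$ are distinct and nonzero, and the common kernel $N$ of the differentials $d\ell_k$ has dimension $g-r$.
\item No $\Pi_k$ has a zero entry.
\item The differentials $d\ell_k$ are pairwise distinct.
\item For each $k$, the form $\Hess_x\ell_k$ is nondegenerate on $N$.
\end{enumerate}
\end{lem}

\begin{proof}
By Lemma \ref{lem:irred} and the definition of $r$, property (1) holds on a dense open set $\cB_1$. The variety $H=\{(B,\lambda)\in\cB_1\times\C:P_B(\lambda)=0\}$ is a finite \'etale cover of $\cB_1$. It is irreducible, by Lemma \ref{lem:irred} and \eqref{eq:gauge}. Choose $B\in\cB_1$ with positive entries on $E$, and let $\rho$ be its Perron root.

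If (3) failed everywhere, we would have $\lambda_l=c\lambda_k$ on some ball, with a constant $c\ne1$. By irreducibility, multiplication by $c$ would preserve $H$. Then $|c|=1$ and $c\rho$ would be an eigenvalue of $B$, contradicting primitivity.

For a single root, (2) and (4) are Zariski open conditions on $H$. So it suffices to check them at $(B,\rho)$. There (2) is part of the Perron--Frobenius theorem.

Property (4) is a standard strict form of Kingman's convexity theorem \cite{Kingman}; we include the argument. The space $N$ is defined over $\R$. Take a real $\xi\in N$, viewed as a vector in $\R^E$ that vanishes on the tree. Let $\rho(\tau)$ be the Perron root of $(\beta_{ij}e^{\tau\xi_{ij}})$. Let $R$ be the stochastic matrix that is diagonally conjugate to $B/\rho$, and let $\pi$ be its stationary distribution. Since
\[
\sum\pi_iR_{ij}\xi_{ij}=\rho'(0)/\rho=0,
\]
the vector $(\sum_jR_{ij}\xi_{ij})_i$ equals $(I-R)\phi$ for some real $\phi$. Put $\eta_{ij}=\xi_{ij}+\phi_j-\phi_i$, so that $\sum_jR_{ij}\eta_{ij}=0$ for all $i$.

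The matrix $R(\tau)=(R_{ij}e^{\tau\eta_{ij}})$ has Perron root $\rho(\tau)/\rho$. If $\pi(\tau)$ is its left Perron vector with sum one, then
\[
\rho(\tau)/\rho=\pi(\tau)R(\tau)\one=1+\frac{\tau^2}{2}\sum\pi_iR_{ij}\eta_{ij}^2+O(\tau^3).
\]
If $\eta=0$ on $E$, then $\phi$ is constant along the tree, and so $\xi=0$. Hence $\Hess_x\log\rho$ is positive definite on the real points of $N$.
\end{proof}

Powers $\lambda_k^n$ can balance each other for large $n$ when the eigenvalues have equal modulus, as in the theorem of Beraha, Kahane and Weiss \cite{BKW}. We need a place where $r$ independent eigenvalues share the largest modulus. We find it by adapting the usual description of the Shilov boundary of an analytic polyhedron.

\begin{lem}\label{lem:boundary}
There are a set $K\subseteq[m]$ and holomorphic coordinates $(z,s)\in\C^r\times\C^{g-r}$, centered at a point of $\cB^\circ$, with the following properties. All $\ell_k$ depend only on $z$. Up to additive constants, the coordinates of $z$ are among the $\ell_k$ with $k\in K$. For all small $z\in i\R^r$,
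\[
|\lambda_k(z)|=1\quad(k\in K),\qquad |\lambda_k(z)|<1\quad(k\notin K).
\]
\end{lem}

\begin{proof}
Let $\Lambda_1$ be an irreducible component of $\Lambda$. Choose a dense Zariski open set $\Lambda^\circ\subseteq\Lambda_1$ of smooth points of $\Lambda$ that come from $\cB^\circ$. Shrink it so that, for each $K\subseteq[m]$, the rank of $(d\lambda_k)_{k\in K}$ is constant on it.

Let $W$ be the intersection of $\Lambda_1$ with the closed unit polydisc, and put $K(\lambda)=\{k:|\lambda_k|=1\}$. Let $\Sigma$ be the set of $\lambda\in W\cap\Lambda^\circ$ for which $K(\lambda)$ has rank $r$. We claim that $\Sigma$ is Zariski dense in $\Lambda_1$.

If not, take a polynomial $q$ that vanishes on $\Sigma\cup(\Lambda_1\setminus\Lambda^\circ)$ but not on $\Lambda_1$. Since $\Lambda_1$ is a cone, $\max_W|q|>0$. Among the maximizers choose a point $\lambda$ of largest Euclidean norm. It lies in $\Lambda^\circ\setminus\Sigma$. By the constant rank theorem, it is the center of a nonconstant holomorphic disc in $\Lambda_1$ on which the coordinates in $K(\lambda)$ are constant. A small such disc lies in $W$, so $q$ is constant on it by the maximum principle. The norm then attains its maximum at the center of a nonconstant holomorphic disc, which is impossible. This proves the claim.

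It follows that $\Sigma_K=\{\lambda\in\Sigma:K(\lambda)=K\}$ is Zariski dense for some $K$. Choose $I\subseteq K$ of size $r$ such that the projection $\lambda_I:\Lambda^\circ\to(\C^*)^r$ is \'etale. The image of $\Sigma_K$ is a semialgebraic subset of $(\mathbb S^1)^r$ that is Zariski dense in $(\C^*)^r$, so it has real dimension $r$. Hence $\Sigma_K$ has an interior point $\lambda^0$ in the $r$-manifold $\lambda_I^{-1}((\mathbb S^1)^r)$.

Near a matrix in $\cB^\circ$ with roots $\lambda^0$, the root map is a submersion to $\Lambda^\circ$. Take $z=(\log(\lambda_k/\lambda^0_k))_{k\in I}$, and complete it to a coordinate system.
\end{proof}

\section{Order of Growth}\label{sec:order}

Let $\TT^\circ\subseteq\TT$ be the set where $P_B$ has distinct nonzero roots. Let $Y$ be the affine variety of pairs $(\theta,\lambda)$, where $\theta\in\TT^\circ$ and $\lambda$ is an ordering of the roots. It is an \'etale cover of $\TT^\circ$ of degree $m!$. The functions $c_k=\gamma^\top\Pi_k\one$ are regular on $Y$. Since $n\ge S$,
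\begin{equation}\label{eq:expansion}
f_n=\sum_{k=1}^mc_k\lambda_k^n,\qquad \Phi_n=\sum_{k=1}^m\lambda_k^n\,(b_k+n\,b_k'),
\end{equation}
where $b_k=\partial c_k$ and $b'_k=c_k\,\partial\ell_k$ are regular maps $Y\to\C^D$ that do not depend on $n$. We write $\lambda^n=(\lambda_1^n,\dots,\lambda_m^n)$.

\begin{proposition}\label{prop:upper}
We have $\deg\Phi_n=O(n^r)$.
\end{proposition}

\begin{proof}
We use the B\'ezout inequality $\deg(V\cap V')\le\deg V\cdot\deg V'$, where the degree of an affine variety is the sum of the degrees of its components \cite{Heintz}. The graph $\{(\lambda,\lambda^n):\lambda\in\Lambda\}$ has degree at most $n^r\deg\Lambda$, because $r$ generic hyperplanes pull back to hypersurfaces of degree $n$.

Fix a closed embedding of $Y$ in an affine space whose coordinates include those of $\lambda$, $b_k$ and $b'_k$. For generic $U$, the fiber $\Phi_n^{-1}(U)$ lies in $\TT^\circ$. Its lifts to $Y$ correspond to the points $(\theta,\lambda,\mu)\in Y\times\C^m$ that lie over the graph and satisfy the $D$ quadratic equations $\sum_k\mu_k(b_k+nb_k')=U$. There are at most $2^Dn^r\deg Y\deg\Lambda$ of them.
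\end{proof}

The lower bound does not follow from the shape of \eqref{eq:expansion} alone. For the graph consisting only of self-loops, $f_n=\sum\gamma_k\beta_{kk}^n$ involves $S$ independent eigenvalues, and yet the ML degree is one. This is where Section \ref{sec:spectrum} is needed.

\begin{proposition}\label{prop:lower}
We have $\liminf_{n\to\infty} n^{-r}\deg\Phi_n>0$.
\end{proposition}

\begin{proof}
By \eqref{eq:gauge}, $f_n=\sum_{i,j}(\gamma_i/t_i)\,t_j\,(B'^n)_{ij}$. Let $y$ be the vector of the $\log t_j$ for $j\geq2$, together with the $\log(\gamma_i/t_i)$ for $i\ge2$ if there are initial parameters. Then $(x,y)$ are logarithmic coordinates on $\TT$, and $\Phi_n=(\nabla_xf_n,\nabla_yf_n)$ up to a constant invertible matrix. Collecting terms gives
\[
c_k=\sum_{v\in\mathcal V}C_{k,v}(x)\,e^{\langle v,y\rangle},
\]
where $\mathcal V$ is a spanning set of integer vectors that contains $0$. Each $C_{k,v}$ is an entry of the $k$th projector of $B'$, or its trace $1$. So it has no zero on $\cB^\circ$.

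Suppose that $n^{-r}\deg\Phi_n\to0$ along a subsequence. We work in the coordinates $(z,s)$ of Lemma \ref{lem:boundary}.

\smallskip\noindent\emph{Step 1: phases that occur often.}
Let $J$ be a small closed cube about $0$ in $i\R^r$. Push Lebesgue measure forward by the map
\[
\iota_n:J\to J\times(\mathbb S^1)^K,\qquad z\mapsto\big(z,(\lambda_k(z)^n)_{k\in K}\big).
\]
Along a further subsequence these measures converge weakly. Choose $(z^*,\omega)$ in the support of the limit. Every open neighborhood $O$ of this point then satisfies
\begin{equation}\label{eq:often}
\liminf\ \operatorname{vol}\iota_n^{-1}(O)>0 .
\end{equation}
Let $x^*$ be the point with $(z,s)=(z^*,0)$. For $k\in K$ put $\alpha_k=\nabla_z\ell_k(z^*)$. These vectors are real, because $\ell_k$ is imaginary on $i\R^r$. They span $\R^r$, and they are distinct by Lemma \ref{lem:generic}(3).

\smallskip\noindent\emph{Step 2: two nondegenerate forms.}
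Define
\[
F(\zeta,s,y)=\sum_{k\in K}\omega_k\,e^{\langle\alpha_k,\zeta\rangle}c_k(z^*,s,y),\qquad \zeta\in\C^r,
\]
and let $w_k(\zeta,y)$ be its $k$th summand at $s=0$. We claim that the forms
\[
Q_1=\Hess_{(\zeta,y)}F\big|_{s=0},\qquad Q_2=\sum_{k\in K}w_k\,\Hess_x\ell_k(x^*)\big|_N
\]
are both nondegenerate at some point $(\zeta^*,y^*)$. Their determinants are entire functions, so it is enough to show that neither vanishes identically.

At $s=0$, $F$ is an exponential sum with nonzero coefficients. Its exponents $(\alpha_k,v)$ are real, distinct and spanning. By the Cauchy--Binet formula, $\det Q_1$ is a sum of nonzero exponentials, one for each basis among the exponents, and the exponent of such a term is the sum of the basis. For a linear functional that separates the $(\alpha_k,v)$, the basis of maximum weight is unique. Its term cannot cancel.

For $Q_2$, fix $y$ with all $c_k\ne0$, and let $\zeta$ tend to infinity in a generic real direction. One $w_k$ then dominates the others. So $Q_2/w_k$ tends to $\Hess_x\ell_k(x^*)|_N$, which is nondegenerate by Lemma \ref{lem:generic}(4). This proves the claim.

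\smallskip\noindent\emph{Step 3: a limiting system.}
Put $w_k^*=w_k(\zeta^*,y^*)$ and
\[
U'=\sum_{k\in K}w_k^*\nabla_x\ell_k(x^*),\quad U''=\nabla_yF(\zeta^*,0,y^*),\quad \psi(z,s)=\langle U',x(z,s)\rangle .
\]
We look for points in the fiber $\nabla_xf_n=nU'$, $\nabla_yf_n=U''$. For $z_0\in J$, substitute $z=z_0+\zeta/n$ and write $F_n(\zeta,s,y)=f_n(z,s,y)$. The equations of the fiber become
\begin{equation}\label{eq:system}
\nabla_\zeta F_n=\nabla_z\psi(z,s),\qquad \nabla_yF_n=U'',\qquad \tfrac1n\nabla_sF_n=\nabla_s\psi(z,s).
\end{equation}
Let $n\to\infty$ and $\iota_n(z_0)\to(z^*,\omega)$. In \eqref{eq:expansion}, the terms with $k\notin K$ decay exponentially, while $\lambda_k(z)^n\to\omega_ke^{\langle\alpha_k,\zeta\rangle}$ for $k\in K$. So $F_n\to F$ locally uniformly, and \eqref{eq:system} converges locally uniformly to
\begin{equation}\label{eq:limit}
\nabla_\zeta F=\nabla_z\psi(z^*,s),\qquad \nabla_yF=U'',\qquad 0=\nabla_s\psi(z^*,s).
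\end{equation}

By the choice of $U'$, the function $\psi-\sum w_k^*\ell_k$ is critical at $x^*$. Hence $(\zeta^*,0,y^*)$ solves \eqref{eq:limit}. The Hessian at a critical point does not depend on coordinates. Since $\psi$ is linear in $x$ and the $\ell_k$ do not depend on $s$, computing it in both coordinate systems gives $\Hess_s\psi=-Q_2$ at $x^*$.

The last equation of \eqref{eq:limit} involves only $s$. So the Jacobian of \eqref{eq:limit} at our solution is block triangular, with diagonal blocks $Q_1$ and $Q_2$, and it is invertible.

\smallskip\noindent\emph{Step 4: counting.}
A nondegenerate zero of a holomorphic map survives small perturbations. So there is a neighborhood $O$ of $(z^*,\omega)$ such that, for all large $n$ and all $z_0\in\iota_n^{-1}(O)$, the system \eqref{eq:system} has a nondegenerate solution with $|z-z_0|\le(|\zeta^*|+1)/n$.

For fixed $n$, all these solutions lie in the same fiber of $\Phi_n$. One point of the fiber can serve only a set of $z_0$ of volume $O(n^{-r})$. By \eqref{eq:often}, the fiber has at least a positive constant times $n^r$ nondegenerate points. This contradicts the choice of the subsequence.
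\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
The two growth rates follow from \eqref{eq:degphi} and Propositions \ref{prop:degree}, \ref{prop:upper} and \ref{prop:lower}. Since $G$ has a cycle of length at least two, $m\ge2$. By Lemma \ref{lem:generic}(3), the ratio $\lambda_1/\lambda_2$ is not locally constant on the cone $\Lambda$. Hence $r\ge2$.
\end{proof}

\section{Leading Coefficient}\label{sec:leading}

Under the hypotheses of Theorem \ref{thm:leading} we have $m=S$, and $\Lambda$ is a linear space. There are two cases:
\[
\text{(I)}\quad\Lambda=\C^S;\qquad\qquad\text{(II)}\quad\Lambda=\{\lambda_1+\dots+\lambda_S=0\}\ \text{ and }\ S\ge3 .
\]
Fix an edge $e_0$, and let $Y'\subset Y$ be given by $\beta_{e_0}=1$. We treat $n$ and $\lambda^n$ as independent variables $\nu$ and $\mu$, and define
\[
Z=\Big\{(\theta,\lambda,\mu,\nu)\in Y'\times(\C^*)^S\times\C\ :\ \sum_k\mu_k(b_k+\nu b_k')=U\Big\}.
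\]
Choose $U$ outside a countable union of proper subvarieties, so that it is generic for every $\Phi_n$ and $Z$ has pure dimension $S$. For large $n$, the slice $Z_n=Z\cap\{\nu=n\}$ has pure dimension $S-1$. Call a point of $Z_n$ a \emph{solution} if $[\mu]=[\lambda^n]$ in $\PP^{S-1}$. By \eqref{eq:expansion}, there are exactly $S!\,\ML X_T$ solutions.

Consider the generic fiber of the map $([\lambda],\nu):Z\to\PP\Lambda\times\C$. In case (I) it is finite, and we let $d$ be its cardinality. In case (II) it is a curve or empty, and we let $d$ be the number of its points with $[\mu]$ in a generic hyperplane.

\begin{lem}\label{lem:sharpupper}
There are at most $d\,n^{r-1}+O(n^{r-2})$ solutions, and $d>0$.
\end{lem}

\begin{proof}
The solutions form the preimage, under $([\lambda],[\mu]):Z_n\to\PP^{r-1}\times\PP^{S-1}$, of the graph $\Gamma$ of the morphism $[\lambda]\mapsto[\lambda^n]$. This graph is smooth of codimension $S-1$, and its class is
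\[
\sum_{j=0}^{r-1}n^j\,[\PP^{r-1-j}\times\PP^j].
\]
Each solution is an isolated zero of $S-1$ functions on a variety of pure dimension $S-1$. It therefore persists when $\Gamma$ is moved slightly by $\mathrm{PGL}_r\times\mathrm{PGL}_S$.

Apply Kleiman's transversality theorem \cite{Kleiman} to a resolution of a compactification of $Z_n$. It shows that the preimage of a generic translate of $\Gamma$ has $\sum_jd_jn^j$ points, where $d_j$ is the size of the preimage of a generic $\PP^{r-1-j}\times\PP^j$. The $d_j$ are constructible functions of $\nu$, so they are constant for large $n$, and $d_{r-1}=d$. Theorem \ref{thm:order} now forces $d>0$.
\end{proof}

To match this bound we take $n$th roots of the equations $[\mu]=[\lambda^n]$. In case (II) the solutions are found near the punctures of the curves. This is the behavior familiar from dynamical tropicalisation \cite{Babaee}, although here the curve moves with $\lambda$ and $n$. We use the affine chart $\lambda_S=1$ of $\PP\Lambda$.

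\begin{lem}\label{lem:branches}
There is a proper subvariety $\Theta\subset\PP\Lambda$, containing the coordinate hyperplanes, with the following property. For every open ball $O$ whose closure misses $\Theta$, there is a constant $C$ such that the following holds for all large $n$.
\begin{enumerate}[\rm (I)]
\item The variety $Z_n$ contains $d$ disjoint sections over $O$. On each of them $\mu_k/\mu_S=g_k(\lambda)$.
\item The variety $Z_n$ contains finitely many disjoint sets, indexed by $p$. Each is parametrized bijectively by $\lambda\in O$ and $0<|\tau|<n^{-C}$, and on it
\[
\mu_k/\mu_S=\tau^{v_{p,k}}g_k(\lambda,\tau).
\]
The vectors $v_p\in\Z^S$ do not depend on $O$ or $n$, and they satisfy
\begin{equation}\label{eq:balance}
v_{p,S}=0,\qquad\sum_pv_p=0,\qquad-\sum_p\min_kv_{p,k}=d .
\end{equation}
\end{enumerate}
In both cases the functions $g_k$, which depend on $n$, are holomorphic (also at $\tau=0$) and satisfy $n^{-C}\le|g_k|\le n^C$.
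\end{lem}

\begin{proof}
Consider case (II). Take the smooth projective model of the generic fiber, and spread it out over a dense Zariski open set $Q\subseteq\PP\Lambda\times\C$. After shrinking $Q$, an open subset of $Z$ is the complement, in a smooth proper family of curves over $Q$, of a divisor that is finite and \'etale over $Q$. We may also assume that one rational function $\tau$ is a local equation of this divisor at all of its points.

Let $v_{p,k}$ be the order of $\mu_k/\mu_S$ at the puncture $p$ of a fiber. These functions have no other zeros or poles, so $\sum_pv_p=0$. A generic linear combination of them has order $\min_kv_{p,k}$ at $p$, and it has $d$ further zeros, all simple. This proves \eqref{eq:balance}.

Take a nonzero polynomial in $(\lambda,\nu)$ that vanishes outside $Q$, and include in $\Theta$ the zeros of its leading coefficient in $\nu$. Then $\overline O\times[\nu_0,\infty)\subset Q$ for some $\nu_0$. Over this contractible set, the punctures form disjoint semialgebraic sections.

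Fix a semialgebraic metric on the family. By compactness of $\overline O$, for each $\nu\ge\nu_0$ there are $\delta,\varepsilon>0$ with the following properties in all fibers over $\overline O\times\{\nu\}$:
\begin{itemize}
\item the $\delta$-neighborhoods of the punctures are disjoint;
\item on each of them $\tau$ is regular and injective, and its image contains the disc $|\tau|<\varepsilon$;
\item on each of them $\varepsilon\le|\tau^{-v_{p,k}}\mu_k/\mu_S|\le1/\varepsilon$.
\end{itemize}
These conditions are semialgebraic, so $\varepsilon$ can be chosen as a positive semialgebraic function of $\nu$. Such a function is eventually at least $\nu^{-C}$ for some $C$ \cite[Section 2.6]{BCR}.

In case (I), choose $Q$ so that $Z$ is finite and \'etale of degree $d$ over $Q$. The same argument then applies to its sheets, without the parameter $\tau$.
\end{proof}

The next computation is a symmetric instance of the averaging in Weyl's work on mean motion \cite{Weyl}. Let $d\omega$ be the Haar probability measure on $\Omega=\{\omega\in(\mathbb S^1)^S:\omega_S=1\}$.

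\begin{lem}\label{lem:mean}
Let $S\ge3$ and $v\in\Z^S$. The average over $\omega\in\Omega$ of the number of roots of $h(\sigma)=\sum_k\omega_k\sigma^{v_k}$ in $0<|\sigma|<1$ is $\frac1S\sum_kv_k-\min_kv_k$.
\end{lem}

\begin{proof}
A common rotation of the $\omega_k$ does not change the roots, so we may average over $(\mathbb S^1)^S$. The function $|\sum\omega_k|^{-1}$ is integrable. Indeed, with $a=\omega_2+\dots+\omega_S$, its integral over $\omega_1$ is $O\big(1+\big|\log\big||a|^2-1\big|\big|\big)$, and $|a|^2-1$ is a nonzero trigonometric polynomial.

For almost all $\omega$, the function $h$ therefore has no root on the unit circle, and it has order $\min_kv_k$ at $0$. Its winding number is the mean over $|\sigma|=1$ of $\sum_kv_k\omega_k\sigma^{v_k}/h(\sigma)$. For fixed $\sigma$, the $S$ ratios $\omega_k\sigma^{v_k}/h(\sigma)$ are identically distributed and add up to one. So each has average $1/S$. The result follows from Fubini's theorem and the argument principle.
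\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:leading}]
By Lemma \ref{lem:sharpupper}, it suffices to find $(d-o(1))n^{r-1}$ solutions. Fix a ball $O$ and one of the sets in Lemma \ref{lem:branches}. Choose the branch of $\log g_k$ whose imaginary part lies in $[-\pi,\pi]$ at the center of its domain. Its real part is $O(\log n)$. By the Borel--Carath\'eodory inequality, $\log g_k=O(\log n)$ for $\lambda$ in a compact subset of $O$ and $|\tau|\le n^{-C}/2$. Hence $g_k^{-1/n}\to1$ uniformly there.

\smallskip\noindent\emph{Case (I).}
The maps $\Psi_n(\lambda)=(\lambda_kg_k(\lambda)^{-1/n})_{k<S}$ converge locally uniformly on $O$ to the identity. Every preimage of an $n$-torsion point of $\Omega$ is a solution. For $\omega\in\Omega\cap O$ and large $n$, the $n$-torsion point nearest to $\omega$ has a preimage. By Fatou's lemma, the section contains at least
\[
\Big(\int_{\Omega\cap O}d\omega-o(1)\Big)n^{S-1}
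\]
solutions. The set $\Omega\cap\Theta$ has measure zero. So, by the Vitali covering theorem, finitely many disjoint balls $O$ cover all of $\Omega$ except a set of arbitrarily small measure. Summing over these balls and the $d$ sections gives the claim.

\smallskip\noindent\emph{Case (II).}
Write $v=v_p$ and substitute $\tau=\sigma^n$. On any compact subset of $O\times\{0<|\sigma|<1\}$, the maps
\[
\Psi_n(\lambda,\sigma)=\big(\lambda_k\,\sigma^{-v_k}g_k(\lambda,\sigma^n)^{-1/n}\big)_{k<S}
\]
are defined for large $n$, and they converge uniformly to $\Psi(\lambda,\sigma)=(\lambda_k\sigma^{-v_k})_{k<S}$. Source and target both have dimension $S-1$. Every preimage of an $n$-torsion point under $\Psi_n$ gives a solution, and each solution arises from at most $n$ values of $\sigma$.

The preimages of $\omega\in\Omega$ under $\Psi$ correspond to the roots $\sigma$ of $\sum_k\omega_k\sigma^{v_k}$, with $\lambda_k=\omega_k\sigma^{v_k}$. Define a measure on $\PP\Lambda$ by
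\[
\mathfrak m_p(O')=\int_\Omega\#\{\sigma:0<|\sigma|<1,\ (\omega_k\sigma^{v_k})_k\in O'\}\,d\omega .
\]
Regard $\Psi$ as an algebraic map, defined wherever $\sigma$ and all $\lambda_k$ are nonzero. Its critical values, and its values at points with $\lambda\in\Theta$, lie in a proper subvariety. This subvariety meets $\Omega$ in a null set. Hence $\mathfrak m_p(\Theta)=0$, and for almost all $\omega$ every preimage is nondegenerate.

Nondegenerate preimages persist when $\Psi$ is replaced by $\Psi_n$ and $\omega$ by the nearest $n$-torsion point. There are $n^{S-1}$ torsion points. By Fatou's lemma, the $p$th set therefore contains at least $(\mathfrak m_p(O)-o(1))\,n^{S-2}$ solutions.

By Lemma \ref{lem:mean} and \eqref{eq:balance}, the total mass of $\sum_p\mathfrak m_p$ is
\[
\sum_p\Big(\frac1S\sum_kv_{p,k}-\min_kv_{p,k}\Big)=d .
\]
As before, finitely many disjoint balls $O$ carry all but an arbitrarily small part of this mass. Summing over these balls and over $p$ completes the proof.
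\end{proof}

\begin{rem}
The local lower bounds add up to the global upper bound, so the proof locates almost all critical points. In Models (a) and (b), for a fixed $U$ chosen as above, the eigenvalue ratios $(\lambda_k/\lambda_S)_{k<S}$ of the complex critical points, taken in all orderings, become equidistributed on $(\mathbb S^1)^{S-1}$.
\end{rem}

\section{Exact Results for Two States}\label{sec:two}

\begin{thm}\label{thm:two}
Let $S=2$ and $T\ge3$. The ML degree of Model (a) is $6T-15$. The ML degree of Model (b) is $7T-16$ for odd $T$, and $7T-15$ for even $T$.
\end{thm}

\begin{proof}
By Huh's theorem \cite{Huh}, the ML degree of the smooth very affine variety $M=(\TT/\C^*)\setminus\{f_n=0\}$ is $(-1)^{\dim M}\chi(M)$. Write
\[
B=\begin{pmatrix}a&q\\ w/q&b\end{pmatrix},\qquad t=a+b,\qquad\delta=ab-w .
\]
We project to the two-dimensional torus $\mathcal C=\{(a,b,w)\}/\C^*$, where $\C^*$ acts with weights $(1,1,2)$. The fiber has coordinate $q\in\C^*$. The part of $\mathcal C$ with $\delta\neq0$ is doubly covered by the slice $\delta=1$.

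Define $h_{-1}=0$, $h_0=1$ and $h_k=th_{k-1}-\delta h_{k-2}$, and put $h=h_{n-1}$. Then
\begin{gather*}
B^n=hB-\delta h_{n-2}I,\qquad h^2-h_nh_{n-2}=\delta^{n-1},\\
h\tr B^n=h_{2n-1},\qquad(\tr B^n)^2-4wh^2=(a-b)^2h^2+4\delta^n .
\end{gather*}
For $\delta=1$, the Chebyshev polynomial $h_k(t)$ has $k$ simple roots in $(-2,2)$, placed symmetrically about $0$. For $\delta=0$ it equals $t^k$.

Let $H=\{h\ne0\}\subset\mathcal C$, and let $\varepsilon\in\{0,1\}$ be the residue of $n$ modulo $2$. Each of the $\lfloor(n-1)/2\rfloor$ pairs $\pm t$ of nonzero roots of $h$ contributes to $\{h=0\}$ the curve $a\in\C\setminus\{0,t,\lambda_1,\lambda_2\}$, of Euler characteristic $-3$. On the curve $\{t=0\}\cong\C^*$, the function $h$ vanishes identically if $n$ is even, and at one point if $n$ is odd. Since $\chi(\mathcal C)=0$, we get
\[
2\chi(H)=3n-6+\varepsilon .
\]
Outside $H$ the function $f_n$ does not depend on $q$, so those fibers contribute nothing to $\chi(M)$.

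\smallskip\noindent\emph{Model (a).}
Here $\dim M=4$. For fixed $B$, the set of $\gamma_2\in\C^*$ with $f_n\neq0$ has Euler characteristic $-1$ if both row sums of $B^n$ are nonzero, and $0$ otherwise. Over $H$, the $i$th row sum vanishes at exactly one $q\in\C^*$, unless $(B^n)_{ii}=0$, when it vanishes at none. The two zeros exist and coincide exactly when $\delta=0$. By symmetry,
\[
\chi(M)=2\chi(H)-2\chi\big(H\cap\{(B^n)_{11}=0\}\big)-\chi\big(H\cap\{\delta=0\}\big).
\]
The last set is $\{a/b\in\C\setminus\{0,-1\}\}$, of Euler characteristic $-1$.

On the middle set $\delta\ne0$. For $\delta=1$ it is given by $a=h_{n-2}/h$, $b=h_n/h$ and $w=-1/h^2$. So $t$ ranges over the complement of the roots of $h_{n-2}h_{n-1}h_n$. By the recurrence, the only root shared by two of these factors is $t=0$ for odd $n$. Hence there are $3n-3-\varepsilon$ distinct roots, and
\[
\chi(M)=(3n-6+\varepsilon)-(4-3n+\varepsilon)+1=6n-9 .
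\]

\smallskip\noindent\emph{Model (b).}
Here $\dim M=3$ and $f_n=\tr B^n+h\,(q+w/q)$. Over $H$ there are two zeros $q\in\C^*$, except on the set
\[
H_1=H\cap\{(a-b)^2h^2=-4\delta^n\},
\]
where there is one. Thus $-\chi(M)=2\chi(H)-\chi(H_1)$.

The set $H_1$ has a single point with $\delta=0$. For $\delta=1$, each admissible $t$ gives the two points $a-b=\pm2i/h$. The conditions $h\ne0$ and $w\ne0$ exclude the $2n-1$ real roots of $h_{2n-1}$. The condition $ab\ne0$ excludes the $2n$ roots of $th=\pm2i$. These are not real, and they are distinct, because the real-rooted polynomial $th$ has only real critical values. Allowing for the double cover,
\[
\chi(H_1)=1+\big(1-(4n-1)\big)=3-4n .
\]
Hence $-\chi(M)=7n-9+\varepsilon$. Substituting $n=T-1$ gives both formulas.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:open}

For a primitive graph, the growth of the degree of the THMC model is governed by the number of independent cycles, and that of its ML degree by the number of independent eigenvalues. By Theorem \ref{thm:order}, the two have the same order exactly when $r=|E|-S+1$. This says that the spectrum determines a generic $B$ up to diagonal conjugation and finitely many choices.

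Our proof of Theorem \ref{thm:leading} uses the special form of $\Lambda$. We expect a limit to exist in general.

\begin{conj}
For every primitive $G$, the ratio $\ML X_T/T^{\,r-1}$ converges to a rational number.
\end{conj}

The computations in \cite{HMY} suggested that the $f$-vector of the model polytope is eventually periodic in $T$. Theorem \ref{thm:two} suggests an analogue.

\begin{conj}
For Models (a)--(d) with fixed $S\geq3$, the ML degree agrees with a quasi-polynomial in $T$ for all large $T$.
\end{conj}

Finally, the integer $d$ in Theorem \ref{thm:leading} counts the solutions of one polynomial system that does not involve $T$. For two states it equals $12$ in Model (a) and $14$ in Model (b). We have not computed it for $S\ge3$.

\end{document}
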